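# An efficient approximation scheme for the multiple node service provision problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the service provision problem, subservices are installed on the computing nodes of a network so as to maximize the profit from the demand that is met. The demand for a subservice may be divided over several nodes, but every installation consumes capacity. Dye, Stougie and Tomasgard gave a fully polynomial time approximation scheme for one node and a guarantee of $1/(m+1)$ for $m$ nodes. Later results on separable assignment raise this guarantee to $1-1/e-\varepsilon$.

We give a deterministic $(1-\varepsilon)$-approximation algorithm for any number of nodes, with arbitrary capacities, installation requirements, demands and profits. No capacity is exceeded. The running time is $2^{O(\varepsilon^{-7}\log^5(1/\varepsilon))}$ times a fixed polynomial in the input length. Polynomial dependence on $1/\varepsilon$ is known to be impossible already for two nodes, unless P = NP.

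**Keywords:** service provision, multiple knapsack problem, setups, splittable items, approximation scheme, LP relaxation.

## 1 Introduction

This paper studies how closely the most profitable use of the computing nodes in a telecommunication network can be approximated. Services in the network are composed of software units called subservices. A node can meet demand for a subservice only if the subservice is installed there, and the installation itself occupies part of the node. Spreading a subservice over many nodes puts leftover capacity to use, but its installation requirement is then paid many times.

Dye, Stougie and Tomasgard [3] analysed this service provision problem from a worst-case point of view. They obtained a fully polynomial time approximation scheme (fptas) for a single node, and showed that none exists for two nodes unless P = NP. For $m$ nodes they gave a heuristic that earns a fraction $1/(m+1)$ of the optimum, and further bounds that depend on the data.

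We extend approximability within $1-\varepsilon$ from one node to any number of nodes. For every instance $I$ and every $0<\varepsilon\le 1/2$, our algorithm finds a feasible solution with at least $1-\varepsilon$ times the optimal profit, in time
$$2^{O(\varepsilon^{-7}\log^5(1/\varepsilon))}\,|I|^{O(1)}.$$
The nodes are listed in the input, and the degree of the polynomial depends neither on $m$ nor on $\varepsilon$. The algorithm is thus an efficient polynomial time approximation scheme (eptas).

The model is stated in Section 2. In Section 3 we show that a near-optimal solution can be divided into segments that interact only on a small set of large nodes. Section 4 treats one segment by means of an LP relaxation. The segments are combined in Section 5, which ends with the main result, Theorem 1. Open questions are collected in Section 6.

The best earlier guarantee for general instances that we know of is $1-1/e-\varepsilon$. It follows from the work of Fleischer, Goemans, Mirrokni and Sviridenko [7] on separable assignment, after each demand is cut into polynomially many items. The multiple knapsack problem reduces to ours [3]. For that problem Chekuri and Khanna [1] gave an approximation scheme and Jansen [10] an eptas, and Fairstein, Kulik and Shachnai [5] gave a randomized scheme for the multiple-choice version. In these knapsack problems an item goes into a single container.

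Splitting with overhead has been studied for other objectives. Shachnai, Tamir and Yehezkely [14] give dual and asymptotic schemes for bin packing in which all fragments carry a header of the same size. Jansen, Klein, Maack and Rau [11] give an eptas for the makespan of splittable jobs with setup times on identical machines. A makespan scheme may round setup times and enlarge the machines slightly. We cannot do this, since an installation requirement may be so close to a capacity that a tiny relative change in either removes all profit.

Several of our tools come from the packing literature and are credited where they are used. The ingredients that we believe to be new are the decomposition in Section 3.3 and the classification in Section 3.4.

## 2 The model

### 2.1 Mathematical formulation

Node $i=1,\dots,m$ has capacity $s_i$. Subservice $j=1,\dots,n$ has installation requirement $r_j$, demand $d_j$, and profit $q_j$ per unit of demand met. All data are non-negative integers. The problem of [3] is
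$$
\begin{aligned}
Z^{OPT}=\max\ & \sum_{i,j}q_jx_{ij}\\
\text{s.t. }& \sum_j (r_jz_{ij}+x_{ij})\le s_i && \text{for all } i,\\
& \sum_i x_{ij}\le d_j && \text{for all } j,\\
& 0\le x_{ij}\le d_jz_{ij},\quad z_{ij}\in\{0,1\} && \text{for all } i,j.
\end{aligned}\tag{1}
$$
For fixed $z$ this is a transportation problem with integer data. So $x$ can be made integral in polynomial time without loss of profit.

A pair $(i,j)$ with $x_{ij}>0$ is a *piece*, of size $r_j+x_{ij}$ and profit $q_jx_{ij}$. Our constructions may put several pieces of one subservice on the same node. Merging them preserves feasibility and profit. We write $a^+=\max\{a,0\}$.

### 2.2 Scaling and notation

Let $E=\max\{\lceil 36/\varepsilon\rceil,E_0\}$, where $E_0$ is a sufficiently large absolute constant, and let $\delta=1/E$. All constants hidden in $O(\cdot)$ are absolute. "Polynomial" means polynomial in $|I|$ and $E$.

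Delete the subservices with $q_j=0$, and let $p^*=\max_{i,j}q_j\min\{d_j,(s_i-r_j)^+\}$. We may assume $p^*>0$. Since $p^*\le Z^{OPT}\le nmp^*$, one of the numbers $Z_0=2^tp^*$ with $0\le t\le\lceil\log_2 nm\rceil$ lies in $[Z^{OPT},2Z^{OPT}]$. The algorithm tries them all. Feasibility and running time do not depend on the choice, so we analyse a correct one.

Change the unit of profit so that $Z_0$ becomes
$$Z=Enm,$$
and change the unit of capacity by multiplying all $s_i,r_j,d_j$ by $Z\prod_l q_l$. One unit of profit from subservice $j$ now uses $w_j=Z_0\prod_{l\ne j}q_l$ units of capacity. This is a positive integer. Subservice $j$ can earn at most $D_j=d_j/w_j$, and $Z^{OPT}\le Z\le 2Z^{OPT}$.

A *slot* is a reserved portion of the capacity of one node. In a slot of size $a$, subservice $j$ can earn $(a-r_j)^+/w_j$, subject to its overall limit $D_j$. Summing over slots gives, for $P\le D_j$:
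$$
\text{at most $k$ slots of total size at least $kr_j+Pw_j$ allow $j$ to earn $P$.}\tag{2}
$$

We round to the grid $\Gamma=\{\gamma_1,\gamma_2,\dots\}$, where $\gamma_1=1$ and $\gamma_{t+1}=\gamma_t+\lfloor\gamma_t/E\rfloor+1$. For $v\ge1$, let $\langle v\rangle$ be the largest grid point not exceeding $v$. If $v$ is an integer, then $v\le(1+\delta)\langle v\rangle$. Since $\gamma_{t+1}>(1+\delta)\gamma_t$, an interval $[a,b]$ with $a>0$ contains $O(1+E\log(b/a))$ grid points.

Finally, put
$$\Lambda=E\lceil\log_2Z\rceil,\qquad K_2=\Lambda^{10},\qquad H=\Lambda^{12},\qquad M=\Lambda^{13},\qquad K_1=\Lambda^{14}.$$

## 3 The structure of near-optimal solutions

We modify an optimal solution in several steps. The aim is to describe the highly profitable subservices of each segment by $(E\log\Lambda)^{O(1)}$ bits, so that all descriptions can be enumerated.

### 3.1 Upper and lower nodes

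The first step is a version of the levelling of containers of Fairstein et al. [4]. Number the nodes by non-increasing capacity, and let $s_i=0$ for $i>m$. The index sets $\{\gamma_t,\dots,\gamma_{t+1}-1\}$ are called *blocks*. Lower each capacity to the smallest one in its block, and discard the blocks of capacity zero.

**Lemma 1** *This decreases the optimal profit by at most $\delta Z$.*

**Proof:** In an optimal solution, remove the nodes of the least profitable residue class of indices modulo $E$. The $h$-th remaining node has index at least $h+\lfloor h/E\rfloor$. This is at least the last index of the block containing $h$. The contents of that node therefore fit on node $h$ after the capacities have been lowered. □

From now on $s_i$ denotes the lowered capacity, while $Z^{OPT}$ still refers to the original instance. There are $O(\Lambda)$ blocks. Block $b$ consists of $m_b$ nodes of capacity $\bar s_b$.

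A block and its nodes are *upper* if the first index of the block is at most $M$, and *lower* otherwise. There are at most $2M$ upper nodes, in $O(E\log\Lambda)$ blocks. Their total capacity is denoted by $S$. Every lower block has
$$m_b>M/E\ge H.\tag{3}$$

### 3.2 Candidates for high profit

We next construct a representative set in the spirit of Doron-Arad, Kulik and Shachnai [2]. For $P,k\in\Gamma\cap[1,Z]$, consider the subservices with $D_j\ge P$. Let $U(P,k)$ consist of the $(E+1)K_1$ of them with smallest $kr_j+Pw_j$, or of all of them if there are fewer. The union $U$ of these sets has $\Lambda^{O(1)}$ elements.

**Lemma 2** *At a loss of at most $4\delta Z$, any solution can be changed so that every subservice earning at least $Z/K_1$ belongs to $U$.*

**Proof:** At most $K_1$ subservices violate the condition, and we treat them one by one. Suppose $j\notin U$ earns $p\ge Z/K_1$ from $k_0$ pieces. Keep its $k=\langle k_0\rangle$ most profitable pieces, which earn $p'\ge(1-\delta)p$. If $p'<1$, delete these as well.

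Otherwise let $P=\langle p'\rangle\ge(1-2\delta)p-1$. The kept pieces occupy $k$ slots of total size at least $kr_j+Pw_j$. Since $j\notin U(P,k)$, that set has $(E+1)K_1$ members, and by (2) each of them can earn $P$ in these slots. At most $EK_1$ subservices earned $\delta Z/K_1$ or more in the initial solution, and fewer than $K_1$ have served as replacements so far. Choose a member of $U(P,k)$ of neither kind, delete its pieces, and let it replace $j$.

The total loss is at most $2\delta Z+n+K_1\cdot\delta Z/K_1\le4\delta Z$. □

### 3.3 Segments

When installation requirements are bounded by $\rho$, one node can be replaced by several smaller ones. Only the *excess* $s_i-\rho$ of the nodes matters.

**Lemma 3** *Consider pieces of total size at most $s$ whose subservices all have $r_j\le\rho$. The demand they meet can instead be met on any $h\ge1$ empty nodes with capacities $c_1,\dots,c_h>\rho$ such that $\sum_l(c_l-\rho)\ge s-\rho$.*

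**Proof:** We use induction on $h$. If all pieces fit on the first node we are done, and this covers $h=1$. Otherwise load pieces on the first node until one does not fit, say a piece of subservice $j$. If the remaining room exceeds $r_j$, split this piece so as to fill the node. If not, leave the room unused. In both cases the total size still to be placed falls by at least $c_1-r_j\ge c_1-\rho$. Apply the induction hypothesis to the other nodes, with $s-(c_1-\rho)$ in place of $s$. □

For integers $r\ge0$ define
$$N(r)=|\{i\text{ lower}: s_i>r\}|,\qquad A(r)=\sum_{i\text{ lower}}(s_i-r)^+.$$
Both functions are non-increasing. If there are no lower nodes, all subservices form one segment without nodes. Otherwise, let $\rho_0$ be the largest capacity of a lower node minus one, and define successively

- $\rho'_t$ as the largest integer $r\ge0$ with $N(r)\ge6N(\rho_t)$;
- $\rho_{t+1}$ as the largest integer $r\ge0$ with $A(r)\ge6A(\rho'_t)$.

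As soon as such an integer does not exist, give the undefined members of the pair $\rho'_t,\rho_{t+1}$ the value $-1$, and stop with $T=t+1$. For $t<T$ we have $N(\rho_t)\ge6^t$, so $T\le\Lambda$.

Put $\rho_{-1}=\infty$. For $0\le t\le T$, *layer* $t$ consists of the lower nodes with $\rho_t<s_i\le\rho_{t-1}$ and the subservices with $\rho_t<r_j\le\rho_{t-1}$. A subservice of layer $t$ can use lower nodes of layers $0,\dots,t$ only.

We apply the shifting technique of Hochbaum and Maass [9] to these layers. Given an *offset* $c\in\{1,\dots,E\}$, let $t_1<\dots<t_\ell$ be the indices in $\{1,\dots,T-1\}$ congruent to $c$ modulo $E$. Put $t_0=-1$ and $t_{\ell+1}=T+1$, and regard layers $-1$ and $T+1$ as empty. For $0\le l\le\ell$, *segment* $l$ consists of

- the subservices of layers $t_l+1,\dots,t_{l+1}$, and
- the nodes of layers $t_l,\dots,t_{l+1}-1$.

The segments partition the subservices and the lower blocks. There are at most $\Lambda$ segments, and each contains subservices of at most $E+1$ layers.

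**Lemma 4** *Any solution can be changed, at a loss of at most $2\delta Z$ and without increasing the profit of any subservice, so that the following holds for some offset. Every piece has integer profit, and every piece on a lower node belongs to a subservice of that node's segment.*

**Proof:** Suppose there are lower nodes. Choose an offset for which the nodes of layers $t_1,\dots,t_\ell$ earn at most $\delta Z$, and empty these nodes. The only misplaced pieces now belong to a segment $l\ge1$ and lie in a layer of index less than $t=t_l$. We move them to the emptied layer $t$.

Write $\rho=\rho_t$ and $\rho'=\rho'_{t-1}$. All subservices of segment $l$ have $r_j\le\rho$. Call the nodes of layers $0,\dots,t-1$ sources, and those of layer $t$ targets. Together they have excess $A(\rho)$. The number of sources is $N(\rho_{t-1})\le N(\rho')/6$, so their excess is at most
$$A(\rho')+\tfrac16N(\rho')(\rho'-\rho)\le\tfrac16A(\rho)+\tfrac16A(\rho).$$
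Hence the targets have at least twice the total excess of the sources.

For each source in turn, collect unused targets until their excess reaches that of the source. Every target is smaller than every source, so the excess collected is less than twice that of the source. Thus we never run out of targets. By Lemma 3, the pieces of segment $l$ on each source can be moved to the targets collected for it, without loss.

Finally, whether or not there are lower nodes, merge pieces of the same subservice on the same node and round the profit of each piece down to an integer. This costs at most $nm=\delta Z$. □

All piece sizes now lie in the set
$$\Omega=\{r_j+pw_j: 1\le j\le n,\ p\in\{1,\dots,Z\}\},$$
which has polynomial cardinality.

### 3.4 Roles

Fix the solution obtained from Lemmas 1, 2 and 4. Its profit is at least $Z^{OPT}-7\delta Z$. The pieces of a subservice on upper nodes form its *upper part*, and the others form its *lower part*. An upper part is *large* if it earns at least $Z/K_1$. A lower part is *large* if it earns at least $Z/K_2$. There are at most $K_1$ large upper parts and at most $K_2$ large lower parts, and their owners belong to $U$.

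In a large part with $k_0$ pieces, keep the $k=\langle k_0\rangle$ most profitable ones. The space they occupy forms the *slots of the part*. If they earn $p$, credit the part with the value $P=\langle p\rangle$. This loses at most $2\delta Z$ in total. Since $Z/(2K_1)\le P\le Z$, only $O(E\log\Lambda)$ values of $P$ occur.

The next lemma shows that a large lower part either needs very little of the lower nodes, or has a parameter confined to a short range.

**Lemma 5** *Let subservice $j$ have a large lower part with parameters $P$ and $k$. Then $j$ lies in a layer $t+1\ge1$, and at least one of the following holds:*

*(a) $Pw_j\le A(r_j)/H$;*

*(b) $N(\rho_t)/(2H)\le k\le6N(\rho_t)$;*

*(c) $A(\rho)/H\le Pw_j\le6A(\rho)$ for some non-negative $\rho\in\{\rho_t,\rho'_t\}$.*

**Proof:** A subservice of layer 0 has $r_j\ge s_i$ for every lower node $i$, so it has no lower pieces. Hence $\rho_{t+1}<r_j\le\rho_t$ for some $t\ge0$. The $k$ pieces lie on distinct lower nodes, so $k\le N(r_j)$ and $Pw_j\le A(r_j)$. Assume that (a) fails.

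If $r_j\le\rho'_t$, then $A(\rho'_t)\le A(r_j)<6A(\rho'_t)$ by the choice of $\rho_{t+1}$. So (c) holds with $\rho=\rho'_t$.

If $r_j>\rho'_t$, then $k\le N(r_j)<6N(\rho_t)$. Suppose that (b) fails too, so that $k<N(\rho_t)/(2H)$. Sum the inequality $s_i-r_j\le(s_i-\rho_t)^++(\rho_t-r_j)$ over the $k$ nodes used. Since $N(\rho_t)(\rho_t-r_j)\le A(r_j)$, we get
$$Pw_j\le A(\rho_t)+k(\rho_t-r_j)\le A(\rho_t)+\frac{A(r_j)}{2H}<A(\rho_t)+\frac{Pw_j}{2}.$$
Thus $Pw_j<2A(\rho_t)$. Also $Pw_j>A(r_j)/H\ge A(\rho_t)/H$, so (c) holds with $\rho=\rho_t$. □

The three cases lead to three ways of specifying a part without naming its owner.

**Definition 1** A *role* has a value $P\in\Gamma\cap[1,Z]$. It specifies which collections of slots are *adequate* and which subservices are *eligible*. There are three kinds.

- A *count role* is given by $P$, $g\in U$ and $k\in\Gamma\cap[1,m]$, and has size $\sigma=kr_g+Pw_g$. A collection is adequate if it has at most $k$ slots and total size at least $\sigma$. Subservice $j$ is eligible if $kr_j+Pw_j\le\sigma$.
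- A *volume role* is given by $P$ and $g\in U$. A collection is adequate if it has at most $m$ slots and their sizes $a$ satisfy $\sum(a-r_g)^+\ge\langle Pw_g\rangle$. Subservice $j$ is eligible if $r_j\le r_g$ and $\langle Pw_j\rangle\le\langle Pw_g\rangle$.
- A *free role* is given by $P$ alone. Only the empty collection is adequate. Subservice $j$ is eligible if $Pw_j\le A(r_j)/H$.

There are $\Lambda^{O(1)}$ roles. Consider an eligible subservice $j$ with $D_j\ge P$. For a count role, it earns $P$ in any adequate collection, by (2). For a volume role, it earns at least $\langle Pw_j\rangle/w_j\ge(1-\delta)P$ in any adequate collection. For a free role, it earns $P$ if it is given $\lceil m_b/H\rceil$ empty nodes of every lower block $b$.

### 3.5 Plans and layouts

**Definition 2** A *plan* for subservice $j$ consists of two entries whose values add up to at most $D_j$.

- The *upper entry* is either a count role for which $j$ is eligible, or an integer $p$ with $0\le p<Z/K_1$. The integer entry has value $p$.
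- The *lower entry* is either a role for which $j$ is eligible, or a possibly empty multiset of positive integers with sum less than $Z/K_2$. The value of the multiset is its sum, and each member $p$ *requests* a slot of size $r_j+pw_j$.

Entries that are not roles are called *loose*. The *load* of a plan is $r_j+pw_j$ if its upper entry is an integer $p>0$, and zero otherwise. A subservice *holds* the roles in its plan.

**Definition 3** A *layout* consists of an offset and one plan for each subservice, subject to the following conditions. Here $R_1=O(E^3\log^2\Lambda)$ and $R_2=O(E^4\log^2\Lambda)$ are the bounds obtained in the next proof.

- **L1** At most $K_1$ upper entries are roles, and at most $R_1$ different roles occur among them. In each segment at most $K_2$ lower entries are roles, and at most $R_2$ different roles occur among them.
- **L2** The upper nodes contain disjoint adequate collections, one for each holder of an upper role. The sizes of these roles, counted with multiplicity, and the loads of all plans add up to at most $S$.
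- **L3** The nodes of each segment contain, disjointly, the slots requested by its subservices and an adequate collection for each of its holders of a lower role. All these slots have sizes in $\Omega$.

The *value* of a layout is the sum of the values of all entries.

**Proposition 1** *There is a layout with value between $Z^{OPT}-10\delta Z$ and $Z$.*

**Proof:** Parts that are not large become loose entries with the same profit. A large lower part in case (a) of Lemma 5 becomes the free role of value $P$. We divide the other large parts into *chains*:

- upper parts with the same $(P,k)$;
- lower parts of one segment, in case (b), with the same $(P,k)$;
- the remaining lower parts of one segment, which are in case (c), with the same $(P,\langle Pw_j\rangle)$.

An upper part has $k\le2M$, so there are $O(E^2\log^2\Lambda)$ upper chains. By Lemma 5, each layer contributes $O(E^2\log^2\Lambda)$ lower chains. A segment therefore has $O(E^3\log^2\Lambda)$ of them.

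We apply the linear grouping of Fernandez de la Vega and Lueker [6] to each chain. Order a chain of one of the first two kinds by non-increasing $kr_j+Pw_j$, and one of the third kind by non-increasing $r_j$. If the chain has $L$ parts, put $e=\lfloor L/E\rfloor$. Replace the first $e$ parts by loose entries of value zero. Divide the remaining positions into at most $E$ runs of at most $e+1$ consecutive positions.

Consider position $h$ in a run starting at position $f$, and let $g$ own the part in position $f$. The owner of position $h$ receives the slots of position $h-e$. It holds the count role $(P,g,k)$ in a chain of the first two kinds, and the volume role $(P,g)$ in a chain of the third kind. The slots are adequate because $h-e\le f$, and the holder is eligible because $f\le h$.

Each chain loses at most a fraction $\delta$ of its value and uses at most $E$ roles. There are also $O(E\log\Lambda)$ free roles. This gives L1. Slots are passed on only within a chain, and a load is at most the total size of the pieces it replaces. This gives L2 and L3. No entry is worth more than the part it replaces, so the limits $D_j$ and $Z$ are respected. The total loss is at most $(7+2+1)\delta Z$. □

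## 4 An LP relaxation for one segment

Fix a segment, a set $\mathcal R_1$ of at most $R_1$ count roles, and a set $\mathcal R_2$ of at most $R_2$ roles. We allow only plans whose upper entry is loose or in $\mathcal R_1$, and whose lower entry is loose or in $\mathcal R_2$. The *mode* of a plan is the pair $(\tau,\beta)$ of its entries, with a loose entry written as $*$.

A *table* $\nu$ gives a non-negative integer $\nu_{\tau\beta}$ for each mode. These integers add up to the number of subservices in the segment. Those with $\tau\ne*$ add up to at most $K_1$, and those with $\beta\ne*$ to at most $K_2$. Write $\nu_\beta=\sum_\tau\nu_{\tau\beta}$.

For a plan $\varphi$, let $p(\varphi)$ be the total value of its loose entries, $v(\varphi)$ its load, and $n_a(\varphi)$ the number of slots of size $a$ that it requests. A *configuration* of block $b$ is a non-negative integer vector $C=(C_a)_{a\in\Omega}$ with $\sum_aaC_a\le\bar s_b$. Using one family of patterns for the subservices and another for the nodes follows the module configuration programs of [11].

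Given a table $\nu$ and integers $\pi$ and $V$, the system $LP(\lambda)$ has non-negative variables $u_\varphi$, $\xi_{\beta a}$ and $y_{bC}$. The indices $j$ and $b$ range over the segment.
$$\sum_{\varphi\text{ of }j}u_\varphi=1\ \ \text{for all }j,\qquad \sum_{\varphi\text{ of mode }(\tau,\beta)}u_\varphi=\nu_{\tau\beta}\ \ \text{for all }(\tau,\beta),\tag{4}$$
$$\sum_\varphi p(\varphi)u_\varphi\ge\pi,\qquad\sum_\varphi v(\varphi)u_\varphi\le V,\tag{5}$$
$$(\xi_{\beta a})_{a\in\Omega}\text{ is adequate for }\beta\quad\text{for all }\beta\in\mathcal R_2,\tag{6}$$
$$\sum_\varphi n_a(\varphi)u_\varphi+\sum_{\beta\in\mathcal R_2}\nu_\beta\xi_{\beta a}\le\sum_{b,C}C_ay_{bC}\quad\text{for all }a\in\Omega,\tag{7}$$
$$\sum_Cy_{bC}\le\lambda m_b\quad\text{for all }b.\tag{8}$$
In (6), $\xi_{\beta a}$ is read as a fractional number of slots of size $a$. By Definition 1 this amounts to two linear constraints. One is an integer upper bound on $\sum_a\xi_{\beta a}$. The other is a lower bound on $\sum_af_\beta(a)\xi_{\beta a}$, where $f_\beta$ is non-negative and non-decreasing.

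A layout makes $LP(1)$ feasible for its own roles, table, loose value and load in the segment. To see this, let $u$ indicate its plans, let $\xi_\beta$ be the average collection of the holders of $\beta$, and let $y$ count the configurations given by L3.

### 4.1 Solving the relaxation

We use approximate separation, as Karmarkar and Karp [12] do for bin packing. Two known results are needed. First, the unbounded knapsack problem has an fptas [13]. Second, the ellipsoid method [8] has the following property. If each of its query points is answered by a violated inequality of polynomial encoding length, then within polynomial time it has collected a system of such inequalities that has no solution.

**Lemma 6** *In polynomial time we can either find a solution of $LP(1+\delta)$ or correctly conclude that $LP(1)$ is infeasible.*

**Proof:** Write $LP(\lambda)$ as $B\omega\le h(\lambda)$, $\omega\ge0$. It has polynomially many rows. By Farkas' lemma it is infeasible exactly when
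$$Q(\lambda)=\{\eta\ge0:\ \eta B\ge0,\ \eta h(\lambda)\le-1\}$$
is non-empty. Run the ellipsoid method on $Q(1+\delta)$. All inequalities other than those for plans and configurations can be checked directly.

For the plans, fix the subservice, the mode and the upper entry. If the lower entry is loose, the left-hand side is a constant plus a sum over the members of the multiset. We minimize it exactly by dynamic programming over the sum of the multiset, which is at most $Z$.

The inequality for $y_{bC}$ reads $\sum_a\alpha_aC_a\le\mu_b$, where $\alpha$ and $\mu$ are the multipliers of (7) and (8). For each block, find a configuration that maximizes the left-hand side within a factor $1+\delta$, and test only that one.

If no violation is found at some query point, multiplying $\mu$ by $1+\delta$ gives a point of $Q(1)$. Then $LP(1)$ is infeasible. Otherwise we obtain polynomially many inequalities of $Q(1+\delta)$ without a common solution. By Farkas' lemma, $LP(1+\delta)$ restricted to the corresponding columns is feasible, and we solve this restricted system. □

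### 4.2 Rounding

We group the slot sizes geometrically, as in [12], and read the groups from the fractional solution, as in [5].

**Lemma 7** *From the solution of $LP(1+\delta)$ we can compute in polynomial time:*

*(i) one plan for each subservice of the segment, with table $\nu$, total load at most $V$, and total loose value at least $\pi-2Z/\Lambda^2$;*

*(ii) a packing of all requested slots, and of an adequate collection for each holder of a lower role, that uses at most $(1+5\delta)m_b$ nodes of capacity $\bar s_b$ for each block $b$ of the segment.*

**Proof:** For $a\in\Omega$, let $F(a)$ be the sum of the left-hand sides of (7) over all sizes $a'\ge a$. Then $F$ is non-increasing and $F\le nZ+nm\le Z^2$. Divide $\Omega$ into $O(\Lambda)$ classes: one with $F(a)\le1$, and one for each range $(1+\delta)^h<F(a)\le(1+\delta)^{h+1}$, $h\ge0$. *Mark* the smallest and the largest size of every non-empty class. Each $a\in\Omega$ then lies between marked sizes $a^-\le a\le a^+$ with
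$$F(a^-)\le(1+\delta)F(a^+)+1.\tag{9}$$
(In this proof the superscripts only label the two marked sizes.)

*Plans.* Consider the non-negative vectors $u'$ that are supported within the support of $u$, satisfy (4) and (5), and request no more slots of size at least $a$ than $u$ does, for each marked $a$. Compute a vertex of this polytope. Apart from one equation per subservice, the number of constraints is $O(R_1R_2+\Lambda)\le\Lambda^8$. So at most $\Lambda^8$ subservices use more than one plan. All others keep their single plan.

The exceptional subservices are assigned fractionally to modes, and by (4) each mode receives an integer total from them. By integrality of the transportation polytope, there is an integral assignment with the same totals within the same support. Give each exceptional subservice a plan of its assigned mode from the support, with the loose entries set to zero. The table is preserved, and loads and requests do not increase. The loose value falls by at most $\Lambda^8\cdot2Z/K_2=2Z/\Lambda^2$. This proves (i).

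*Roles.* Give each holder of $\beta\in\mathcal R_2$ the collection that has $\lceil\sum_{a'\ge a}\xi_{\beta a'}\rceil$ slots of size at least $a$, for every $a\in\Omega$. It respects the integer bound on the number of slots. It also satisfies the other constraint in (6), because $f_\beta$ is non-negative and non-decreasing. Hence it is adequate.

There are at most $K_2$ holders. So for each marked $a$, plans and roles together need at most $F(a)+K_2$ slots of size at least $a$. Every size needed has a positive left-hand side in (7), and so fits on a largest node of the segment. In particular, a segment without nodes needs no slots.

*Nodes.* Consider the non-negative vectors $y'$ that are supported within the support of $y$, satisfy (8) with $\lambda=(1+\delta)^2$, and supply at least $(1+\delta)F(a)$ slots of size at least $a$, for each marked $a$. The vector $(1+\delta)y$ is one of them. Compute a vertex, which has $O(\Lambda)$ positive coordinates, and round it up. Add $K_2+1$ nodes to a block of largest capacity in the segment, each forming a single slot.

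For any needed size $a$, the number of needed slots of size at least $a$ is, by (9), at most
$$F(a^-)+K_2\le(1+\delta)F(a^+)+K_2+1.$$
At least this many slots of size at least $a$ are supplied. Matching needed slots to supplied slots in order of non-increasing size therefore gives a packing. By (3) we have $\delta m_b\ge\Lambda^{11}$, so block $b$ uses at most
$$(1+\delta)^2m_b+O(\Lambda)+K_2+1\le(1+5\delta)m_b$$
nodes. This proves (ii). □

## 5 An efficient polynomial time approximation scheme

### 5.1 A recursion for the upper nodes

An upper block may be too small to absorb extra nodes, so we treat the upper roles exactly. Regard each holder of a count role as an *item* $(\sigma,k)$, which has size $\sigma$ and may be cut into at most $k$ fragments. Disjoint adequate collections exist exactly when these items can be packed on the upper nodes.

**Lemma 8** *Given at most $K_1$ items of at most $R_1$ kinds, we can find a packing on the upper nodes, or decide that none exists, in time $2^{O(E^3\log^3\Lambda)}|I|^{O(1)}$.*

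**Proof:** Let $Y$ range over the sub-multisets of the multiset of all items and upper nodes. Their number is at most
$$(K_1+1)^{R_1}(2M+1)^{O(E\log\Lambda)}=2^{O(E^3\log^3\Lambda)}.$$
We define $\Phi(Y)$ and $\Psi_h(Y)$, for $0\le h\le m$, by induction on $|Y|$. A maximum over an empty set is $-\infty$.

Let $\Psi_h(Y)$ be the maximum of $\sum_l\Phi(Y_l)$ over the partitions of $Y$ into at most $h$ non-empty parts $Y_l$, with $\Psi_h(\emptyset)=0$. It is computed from $\Psi_{h-1}$ by splitting off one part. If $Y$ is a single node, $\Phi(Y)$ is its capacity. Otherwise $\Phi(Y)$ is the largest non-negative number of the form
$$\Phi(Y')-\bigl(\sigma-\Psi_{k-1}(Y'')\bigr)^+,\tag{10}$$
where $Y$ is the disjoint union of $Y'$, $Y''$ and one item $(\sigma,k)$. All values can be computed in the stated time.

Suppose $\Phi(Y)$ is finite. Then the items of $Y$ can be packed on the nodes of $Y$ so that one distinguished node keeps free space $\Phi(Y)$. This follows by induction from (10). Put as much as possible of the item on the distinguished nodes of the at most $k-1$ parts of $Y''$, and the rest on the distinguished node of $Y'$.

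Conversely, suppose all items can be packed. Join each item to the nodes that carry its fragments. Shifting amounts around a cycle removes an edge and creates none, so we may assume that this graph is a forest. We claim that for any packing whose graph is a tree $Y$, and any node $i$ in it, $\Phi(Y)$ is at least the free space on $i$.

This is clear for a single node. Otherwise remove an item $(\sigma,k)$ adjacent to $i$. Let $Y'$ be the component containing $i$, and $Y''$ the union of the other components, of which there are at most $k-1$. By induction, $\Phi(Y')$ is at least the free space on $i$ plus the removed fragment on $i$. Likewise, $\Psi_{k-1}(Y'')$ is at least the total size of the other removed fragments. Now (10) gives the claim.

Hence a packing exists exactly when $\Psi_m$ of the whole multiset is finite, and it is recovered by tracing back the recursion. □

### 5.2 The scheme

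For each $Z_0$, each offset, and each set $\mathcal R_1$ of at most $R_1$ count roles, perform the following steps. Return the most profitable solution found.

**Step 1.** For each segment, enumerate all sets $\mathcal R_2$, all tables $\nu$, and all $\pi\in\{0,\dots,Z\}$. Skip a choice if Lemma 6 returns no solution for $V=S$. Otherwise use bisection to find an integer $V\in[0,S]$ for which it returns a solution, and such that either $V=0$ or it returns none for $V-1$. Then $V$ is at most the least integer that makes $LP(1)$ feasible. Record an *offer* consisting of

- the number $\sum_\beta\nu_{\tau\beta}$ of holders of each $\tau\in\mathcal R_1$;
- the load $V$;
- the value, which is $\pi$ plus the values of all upper and lower roles counted by $\nu$.

**Step 2.** Select one offer per segment by dynamic programming over the segments. A state consists of the total number of holders of each upper role, at most $K_1$ altogether, and the total value, at most $Z$. For each state keep a selection of least total load. Call a final state *admissible* if its upper roles can be packed by Lemma 8 and their total size plus the load is at most $S$. Take an admissible state of largest value, if there is one.

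**Step 3.** Apply Lemma 7 to each selected offer. For each holder of a free role, add $\lceil m_b/H\rceil$ nodes to every lower block $b$. Pack the upper roles by Lemma 8.

Regard each non-zero loose upper entry as one piece whose size is its load. Lay these pieces end to end along the remaining capacities of the upper nodes, which suffice by admissibility. Discard the pieces that cross from one node to the next.

Let each subservice earn as much as it can for each of its entries, up to the value of that entry. Finally, keep only the $m_b$ most profitable nodes of each lower block $b$.

**Theorem 1** *For every instance $I$ of the multiple node service provision problem (1) and every $0<\varepsilon\le1/2$, this deterministic algorithm returns a feasible solution with profit at least $(1-\varepsilon)Z^{OPT}$, in time $2^{O(\varepsilon^{-7}\log^5(1/\varepsilon))}|I|^{O(1)}$.*

**Proof:** *Feasibility.* The final solution uses only available nodes and respects their lowered capacities. Each subservice earns at most the value of its plan, which is at most $D_j$. So the demand constraints hold too.

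*Profit.* Consider the iteration with the correct $Z_0$ and with the offset and upper roles of the layout in Proposition 1. In each segment the layout makes $LP(1)$ feasible. Step 1 therefore records an offer with the same numbers of holders, the same value, and no larger load. By L2 these offers lead to an admissible state. The state chosen in Step 2 thus has value at least $Z^{OPT}-10\delta Z$.

Lemma 7 loses at most $2Z/\Lambda^2$ in each of at most $\Lambda$ segments, which is at most $2\delta Z$ in total. At most $2M$ loose upper entries are discarded, and they are worth at most $2MZ/K_1\le2\delta Z$. Every other entry earns at least $1-\delta$ times its value.

There are at most $\Lambda K_2$ holders of free roles. By (3), they add at most $\Lambda K_2\cdot2m_b/H\le2\delta m_b$ nodes to block $b$. Before the final deletion this block therefore has at most $(1+7\delta)m_b$ nodes, and the deletion preserves at least a fraction $1-7\delta$ of its profit. Since $Z\le2Z^{OPT}$, the final profit is at least
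$$(1-8\delta)(Z^{OPT}-14\delta Z)\ge(1-36\delta)Z^{OPT}\ge(1-\varepsilon)Z^{OPT}.$$

*Running time.* There are $\Lambda^{O(1)}$ roles. Each table entry other than $\nu_{**}$ is at most $K_1$, and $\nu_{**}$ is determined by the others. The number of choices of $\mathcal R_1$, $\mathcal R_2$ and $\nu$ is therefore
$$\Lambda^{O(R_1R_2)}=2^{O(E^7\log^5\Lambda)}.$$
Step 2 has at most $(K_1+1)^{R_1}(Z+1)$ states per segment. With Lemmas 6, 7 and 8, the total time is $2^{O(E^7\log^5\Lambda)}|I|^{O(1)}$.

If $\log_2Z\le E^8$, then $\log\Lambda=O(\log E)$. Otherwise
$$E^7\log^5\Lambda=O\bigl((\log Z)^{7/8}(\log\log Z)^5\bigr)=O(\log Z).$$
In both cases the exponential factor is at most $2^{O(E^7\log^5E)}Z^{O(1)}$. Since $Z=Enm$ and $E=O(1/\varepsilon)$, the bound follows. □

## 6 Concluding remarks

Together with [3], Theorem 1 determines which kinds of approximation scheme the service provision problem admits, assuming P ≠ NP. With one node there is an fptas. With two or more nodes, whether their number is fixed or part of the input, there is an eptas but no fptas.

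We do not claim that the exponent 7 is best possible. For the multiple knapsack problem, Jansen [10] achieves a dependence of $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$, and we leave open whether this can be matched when demand is splittable. The bottleneck in our scheme is the enumeration of the tables.

Our analysis relies on the installation requirement of a subservice being the same on every node. Both (2) and Lemma 3 use this, so node-dependent requirements would call for different methods.
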